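# Extinction Times and Intervention Budgets for a Stochastic SIS Epidemic with Dense Contacts and Polar Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field SIS model with polar opinions of Xu, Masada, and Ishii, the epidemic threshold does not depend on the social network. We show that the lifetime of the corresponding stochastic epidemic does. We consider $n$ individuals with dense contacts, whose opinions affect transmission but not recovery. The social network is any directed network with self-weights at least $1/2$, and the recovery and learning rates are bounded away from $0$ and $1$. Above the threshold, we bound the extinction time $T$ from both sides by the cost of eradicating the disease through the prolonged illness of a set of individuals. Let $\kappa$ be the least such cost. We obtain $\log T\sim\kappa\log(n/\kappa)$ when $\kappa=o(n)$ is nondegenerate and, for the fully polar rule, influential individuals are not conformists. Polynomial, stretched exponential, and exponential lifetimes all occur at the same reproduction number. A social network gives an exponential lifetime to every uniformly supercritical epidemic of this class exactly when it has no prominent family. For the fully polar rule, the same cost bounds the budget that adaptive opinion campaigns need for fast eradication. Finally, immunizing one person can turn a polynomial lifetime into an exponential one.

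**Index Terms.** Epidemic spreading, extinction time, polar opinion dynamics, stubborn agents, wisdom of crowds.

## I. Introduction

The main use of an epidemic threshold is to predict how long a disease will stay. In a well-mixed stochastic SIS (Susceptible-Infectious-Susceptible) population of size $n$, a large outbreak lasts for a time of order $\log n$ below the threshold and $e^{\Theta(n)}$ above it [1]. Related bounds hold on networks [2]. People also protect themselves when they hear of illness, so one would like to know how a social network changes this prediction.

Several models couple SIS spreading with awareness or opinions [3]–[5]. Xu, Masada, and Ishii [6] use the polar rule of [7], under which alarmed agents are stubborn. They introduce reproduction numbers $R_{\max}$ and $R_{\min}$ for a complacent and a fully alarmed society. Their healthy state is stable exactly when $R_{\max}\le1$, whatever the social network. For moderate diseases, with $R_{\min}\le 1<R_{\max}$, they propose spending a budget on opinions, for example by installing stubborn agents as in [8]. This leaves two questions. Can a society end a moderate epidemic by itself, and how is that ability related to the budget a policymaker would need?

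For the stochastic process, Paarporn *et al.* [3] prove by coupling that awareness reduces the expected extinction time, without determining its order. Persistence under isolation rules is studied in [9], and the effect of opinion leaders is simulated in kinetic models [10]. The closest result is due to Prodhomme and Strickler [11]. Confirming a conjecture of Bacaër [12], they show that a randomly switching environment can make a supercritical lifetime polynomial. Their environment is a fixed finite Markov chain that remains irreducible when the disease is absent. Here the environment is the opinion vector, whose dimension grows with $n$ and whose only source of alarm is the disease itself.

We make three contributions. All assume dense contacts, a common recovery rate that is independent of opinions, and the uniform bounds of Assumption 1.

First, we bound the lifetime from both sides (Theorem 1). Suppose that a set $S$ stays ill, which has probability $(1-\delta)^{|S|}$ per step, and that the resulting alarm lowers the reproduction number to $R_S<1$. Corollary 1 shows that the best such set determines the lifetime:
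$$\log T\sim\kappa\log\frac n\kappa,\qquad \kappa=\min_{S:\,R_S<1}\frac{|S|\log(1-\delta)}{\log R_S}.$$
This requires $\kappa=o(n)$ and that a small change in the reproduction numbers does not change the order of $\kappa$. Under the fully polar rule, it also requires that influential individuals weigh their own experience at least as much as the views of others.

Second, we characterize the social networks for which $R_{\max}>1$, with a fixed margin, always implies an exponential lifetime (Theorem 2). They are those without a prominent family, a notion from the theory of the wisdom of crowds [13], [14].

Third, we show for the fully polar rule that the same cost governs the budget for fast eradication, even with adaptive campaigns. We also show that immunizing the influential individuals forces a long lifetime (Theorem 3).

Section II sets up the model, and Section III contains the results and their proofs. Section IV gives explicit examples, and Section V lists what remains open.

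*Notation:* We write $[n]=\{1,\dots,n\}$, with $n\ge2$. The symbols $\mathbf 0$, $\mathbf 1$, and $\mathbf 1_S$ denote the zero vector, the all-one vector, and the indicator vector of $S$. The identity matrix is $I_n$, and the spectral radius is $\rho(\cdot)$. For a vector $y$, let $\langle y\rangle=\frac1n\sum_iy_i$. Inequalities, minima, $|y|$, and the positive part $y_+$ are entrywise.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The social network is a row-stochastic matrix $W=[w_{ij}]$, where $w_{ij}$ is the weight that $i$ gives to $j$. Its Laplacian is $\bar L=I_n-W$. It need not be connected. We measure influence by the PageRank vector
$$\pi^\top=\frac1n\sum_{t\ge0}2^{-t-1}\mathbf 1^\top W^t,$$
which is a probability vector. Put $\pi(S)=\sum_{i\in S}\pi_i$ and $\|y\|_\pi=\sum_i\pi_i|y_i|$. Since $\pi_i\ge1/(2n)$ and $\pi^\top W\le2\pi^\top$,
$$\langle|y|\rangle\le2\|y\|_\pi,\qquad \|Wy\|_\pi\le2\|y\|_\pi. \tag{1}$$

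### B. Opinion Dynamics Model

Individual $i$ has an infection state $x_i(k)\in\{0,1\}$ and an opinion $z_i(k)\in[0,1]$, where $1$ means full alarm. Opinions follow $z(k+1)=F(z(k),x(k))$, with
$$F_i(z,x)=\theta_ix_i+(1-\theta_i)\big(z_i-g(z_i)[\bar Lz]_i\big),\qquad g(\zeta)=1-\sigma\zeta. \tag{2}$$
Here $\theta_i$ is the rate at which $i$ learns from personal experience, and $\sigma\in[0,1]$ is fixed. The fully polar case $\sigma=1$ is the rule of [6], and $\sigma=0$ gives DeGroot averaging.

For $\sigma=1$, we call $i$ a *conformist* if $(1-\theta_i)(1-w_{ii})>\theta_i$, and we let $\mathcal C$ be the set of conformists. For $\sigma<1$, we set $\mathcal C=\emptyset$.

### C. Coupled SIS-Opinion Dynamical Model

Let $0\le B_{\min}\le B=[\beta_{ij}]$ be the infection matrices under full alarm and under no alarm. Put $B(z)=B-\operatorname{diag}(z)(B-B_{\min})$. Given the history $\mathcal F_k$, the states $x_i(k+1)$ are independent Bernoulli variables with means
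$$p_i(k)=(1-\delta)x_i(k)+(1-x_i(k))\,[B(z(k))x(k)]_i. \tag{3}$$
For $\sigma=1$, the conditional mean of the next state is thus the map of [6] with recovery rates $\delta_i=\delta_{\min}=\delta$. We realize the process with independent uniform variables $\omega_i(k)$, setting $x_i(k+1)=1$ exactly when $\omega_i(k)<p_i(k)$.

The following assumption holds throughout.

**Assumption 1.** For an integer $K\ge2$:

(i) $w_{ii}\ge1/2$ and $\theta_i\in[1/K,1-1/K]$ for all $i$.

(ii) $\delta\in[1/K,1-1/K]$, $\beta_{ij}\le K/n$, and $\sum_j\beta_{ij}\le1-1/K$. Every entry of $(I_n+B_{\min})^K$ is at least $1/(Kn)$.

Part (ii) covers a fixed number of strongly connected, well-mixed communities, each holding a positive share of the population. Under part (i), there are no conformists if every $\theta_i\ge1/3$.

Unless stated otherwise, positive constants $c$ and $C$ depend only on $K$, $\sigma$, and a margin $\epsilon$, and may change from line to line. In limits $n\to\infty$, both $K$ and $\sigma$ are fixed.

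### D. Problem of Interest

Let $N(k)=\sum_ix_i(k)$, with $N(0)\geq 1$, and let $T=\min\{k:N(k)=0\}$. Following [6], define
$$A(z)=(1-\delta)I_n+B(z),\qquad R(z)=\rho(A(z)),$$
so that $R_{\max}=R(\mathbf 0)$ and $R_{\min}=R(\mathbf 1)$. We seek the size of $T$ when $R_{\max}>1$.

We also consider two interventions, one at a time.

- A *campaign with budget $Q$*, for $\sigma=1$, replaces the opinion update by $z(k+1)=\min\{\mathbf 1,F(z(k),x(k))+u(k)\}$. The input $u(k)\ge\mathbf 0$ is any $\mathcal F_k$-measurable vector with $\sum_iu_i(k)\le Q$.
- *Immunizing* a set $V$ forces $x_i(k)=p_i(k)=0$ for all $i\in V$ and all $k$. Otherwise we put $V=\emptyset$.

## III. Main Results

### A. Well-Posedness

Extend $g$ to $\mathbb R$ by $g(\zeta)=1$ for $\zeta<0$ and $g(\zeta)=1-\sigma$ for $\zeta>1$. Let $\Omega=\{z\in\mathbb R^n:\max_iz_i-\min_iz_i\le1\}$. On $\Omega$ we have $|[\bar Lz]_i|\le1-w_{ii}\le1/2$.

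**Lemma 1.** On $\Omega\times\{0,1\}^n$, the map $F$ is nondecreasing in both arguments, and
$$\|F(z',x')-F(z,x)\|_\pi\le4\|z'-z\|_\pi+\|x'-x\|_\pi. \tag{4}$$
Moreover, opinions starting in $[0,1]^n$ remain there.

*Proof.* With $d=z'-z$,
$$\frac{F_i(z',x)-F_i(z,x)}{1-\theta_i}=(1-g(z_i'))d_i+g(z_i')[Wd]_i+\big(g(z_i)-g(z_i')\big)[\bar Lz]_i.$$
The last term has absolute value at most $|d_i|/2$. If $d\ge\mathbf 0$, the first two terms sum to at least $d_i/2$, which gives monotonicity in $z$. Monotonicity in $x$ is clear. In general, the right side has absolute value at most $\frac32|d_i|+[W|d|]_i$, so (1) gives (4). Finally, $F(\mathbf 0,x)\ge\mathbf 0$ and $F(\mathbf 1,x)\le\mathbf 1$. ∎

### B. Opinion Equilibria and Reproduction Numbers

For $S\subseteq[n]$, let $F_S=F(\cdot,\mathbf 1_S)$ be the opinion update when exactly $S$ is ill. By Lemma 1, the monotone limits
$$\underline z^S=\lim_{k\to\infty}F_S^k(\mathbf 0),\qquad \bar z^S=\lim_{k\to\infty}F_S^k(\mathbf 1)$$
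are the least and greatest fixed points of $F_S$ in $[0,1]^n$.

**Lemma 2.**

(i) For every $\eta\in(0,1)$ there is an integer $h(\eta)$, depending only on $\eta,K,\sigma$, such that for all $S$,
$$F_S^{h(\eta)}(\mathbf 1)\le\bar z^S+\eta\mathbf 1,\qquad F_S^{h(\eta)}(\mathbf 0)\ge\underline z^S-\eta\mathbf 1.$$

(ii) Let $\sigma=1$. If $z\in[0,1]^n$ equals $1$ on $S$, then so does every $F_S^k(z)$, and $\|F_S^k(z)-\bar z^S\|_\infty\le(1-1/K)^k$.

(iii) If $S\cap\mathcal C=\emptyset$, then $\underline z^S=\bar z^S$. In particular, $\bar z^\emptyset=\mathbf 0$.

*Proof.* Write $\xi=\mathbf 1_S$. A fixed point $z^*\in[0,1]^n$ satisfies
$$(1-\theta_i)g(z_i^*)[\bar Lz^*]_i=\theta_i(\xi_i-z_i^*). \tag{5}$$
Suppose that $g(z_i^*)>0$. For real $r$, we have $g(z_i^*)-g(z_i^*+r)=\sigma\chi r$ for some $\chi\in[0,1]$. Hence
$$[F_S(z^*+r\mathbf 1)]_i-z_i^*=r\Big(1-\theta_i+\theta_i\sigma\chi\frac{\xi_i-z_i^*}{g(z_i^*)}\Big).$$
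The fraction is at most $\xi_i$. Comparing $z\in[0,1]^n$ with $z^*\pm\|z-z^*\|_\infty\mathbf 1$ therefore gives
$$|[F_S(z)]_i-z_i^*|\le\big(1-\theta_i(1-\sigma\xi_i)\big)\|z-z^*\|_\infty. \tag{6}$$
For $\sigma<1$, this is a uniform contraction, which proves (i) and (iii).

Now let $\sigma=1$. For $i\notin S$ we have $z_i^*\le1-\theta_i$, so (6) applies with factor at most $1-1/K$. For $i\in S$,
$$1-[F_S(z)]_i=(1-\theta_i)(1+[\bar Lz]_i)(1-z_i),$$
so the value $1$ is preserved. This proves (ii) and the first inequality in (i).

Along $z=F_S^k(\mathbf 0)$, the numbers $1-z_i$ with $i\in S$ are positive and nonincreasing. The last display thus gives $(1-\theta_i)[\bar L\underline z^S]_i\le\theta_i$ in the limit. Put $b=1-\eta/2$ and $y=b\underline z^S-r\mathbf 1\in\Omega$, where $r>0$. For $i\notin S$, equation (5) and $g(y_i)\ge g(\underline z_i^S)$ give
$$[F_S(y)]_i-y_i\ge\theta_i(b\underline z_i^S-y_i)=\theta_ir.$$
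For $i\in S$, the bound $0\le g(y_i)\le1-y_i$ gives
$$[F_S(y)]_i-y_i\ge\theta_i(1-b)(1-y_i)\ge\theta_i(1-b)r.$$
Induction from $r=1$ yields $F_S^k(\mathbf 0)\ge b\underline z^S-(1-\frac{\eta}{2K})^k\mathbf 1$, which completes (i).

Finally, suppose that $i\in S\setminus\mathcal C$ and $\underline z_i^S<1$. Then (5) gives
$$\theta_i=(1-\theta_i)[\bar L\underline z^S]_i\le(1-\theta_i)(1-w_{ii})\underline z_i^S<\theta_i,$$
a contradiction. Hence (iii) follows from (ii). ∎

For $\sigma=1$, the vector $\bar z^S$ is therefore the opinion profile created by installing the members of $S$ as fully alarmed stubborn agents. A long illness of a set without conformists has the same effect.

**Lemma 3.**

(i) There is $C_0\ge1$, depending only on $K$, with the following property. For each $y\in[0,1]^n$ there is a vector $v=v(y)\in[1/C_0,1]^n$ such that, for all $z\in[0,1]^n$,
$$\big(R(y)-C_0\langle(z-y)_+\rangle\big)v^\top\le v^\top A(z)\le\big(R(y)+C_0\langle(y-z)_+\rangle\big)v^\top. \tag{7}$$

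(ii) For every $\epsilon>0$ there is $c_\epsilon>0$, depending only on $\epsilon,K,\sigma$, such that $S'\subseteq S$ and $\pi(S\setminus S')\le c_\epsilon$ imply $\log R(\bar z^{S'})\le\log R(\bar z^S)+\epsilon$.

*Proof.* (i) Let $v$ be a positive left Perron vector of the irreducible matrix $B(y)$, with eigenvalue $r\le1$. The row sums of $(I_n+B_{\min})^K$ are at least $1+1/(2K)$. Hence $(1+r)^K\ge1+1/(2K)$, and $r$ is bounded away from zero. Assumption 1 also gives
$$rv_j\le K\langle v\rangle,\qquad (1+r)^Kv_j\ge\langle v\rangle/K.$$
So the ratios $v_i/v_j$ are bounded in terms of $K$. Normalize so that $\max_iv_i=1$. We have
$$[v^\top A(z)]_j-R(y)v_j=\sum_iv_i(y_i-z_i)[B-B_{\min}]_{ij}.$$
This lies between $-K\langle(z-y)_+\rangle$ and $K\langle(y-z)_+\rangle$, which proves (7) for large enough $C_0$.

(ii) By (7), $R(z)\le R(y)+C_0\langle(y-z)_+\rangle$. Let $h=h(\eta)$. By (4),
$$\|F_S^h(\mathbf 1)-F_{S'}^h(\mathbf 1)\|_\pi\le\tfrac13 4^h\pi(S\setminus S').$$
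Lemma 2(i) and (1) now give $\langle(\bar z^S-\bar z^{S'})_+\rangle\le\eta+4^h\pi(S\setminus S')$. Since $R\ge1/K$, it suffices to choose $\eta$ small and then $c_\epsilon$ small. ∎

Put $\lambda=-\log(1-\delta)$, so that $1/K\le\lambda\le\log K$.

**Definition 1 (Panic Cost).** For real $\epsilon$, define $\kappa(\epsilon)\in(0,n]$ by
$$\frac1{\kappa(\epsilon)}=\max\Big\{\frac1n,\ \max_{S\ne\emptyset}\frac{\epsilon-\log R(\bar z^S)}{\lambda|S|}\Big\}. \tag{8}$$
The *panic cost* is $\kappa=\kappa(0)$. Define $\kappa^\circ(\epsilon)$ in the same way, with $\underline z^S$ in place of $\bar z^S$.

By Lemma 2(iii), the functions $\kappa(\cdot)$ and $\kappa^\circ(\cdot)$ coincide when $\mathcal C=\emptyset$. Since $-\log R\le\lambda$, the ratio in (8) is at most $2/|S|$ for $\epsilon\le1/K$, and at most $1/|S|$ for $\epsilon\le0$. In these two ranges, $\kappa(\epsilon)$ is at least $1/2$ and $1$, respectively. A set attaining $1/\kappa(\epsilon)$ has size at most $2\kappa(\epsilon)$ and $\kappa(\epsilon)$, respectively. The same bounds hold for $\kappa^\circ$.

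### C. Extinction Time

The main task is to show that no route to extinction is substantially cheaper than keeping one fixed set ill. We use Harris' inequality [15], which states that two nondecreasing functions of independent Bernoulli variables have nonnegative covariance. We also need a negative moment bound.

**Lemma 4.** Let $\xi_i$ be independent Bernoulli variables, let $v\in[0,1]^n$, and suppose that $\mu=\mathbb E\,v^\top\xi>0$. Then $\mathbb E(v^\top\xi+2\alpha)^{-\alpha}\le\mu^{-\alpha}$ for all $\alpha\ge1/2$.

*Proof.* For $s>0$, put $r=1-e^{-s}$. Concavity gives $1-e^{-sv_i}\ge v_ir$, so $\mathbb Ee^{-sv^\top\xi}\le e^{-\mu r}$. From $r\le s\le re^s$ we obtain $s^{\alpha-1}e^{-2\alpha s}\le r^{\alpha-1}e^{-s}$, both for $\alpha<1$ and for $\alpha\ge1$. Therefore
$$\mathbb E(v^\top\xi+2\alpha)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-2\alpha s}\,\mathbb Ee^{-sv^\top\xi}\,ds\le\frac1{\Gamma(\alpha)}\int_0^1r^{\alpha-1}e^{-\mu r}\,dr\le\mu^{-\alpha}.\quad∎$$

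Negative powers of the prevalence are standard Lyapunov functions for persistence in random environments; compare [11]. The point of the next result is that the exponent $\alpha$ may grow with $n$, while the constants remain uniform over social networks.

**Proposition 1.** Let $0<\epsilon\le1/K$. There are constants $a\in(0,1)$, $M$, $C$, and an integer $\ell$, depending only on $K,\sigma,\epsilon$, with the following property. Let $\alpha\ge1/2$. Consider the process with no intervention, with an immunized set of size $|V|\le an$, or with a campaign of budget $Q\le a\alpha$. Suppose that
$$\lambda|S|+\alpha\log R(\bar z^S)\ge\epsilon\alpha\quad\text{for all }S\subseteq[n]\setminus V. \tag{9}$$
Put $\phi(k)=(N(k)+2\alpha)^{-\alpha}$, and let $\tau$ be the first time at which $N(k)\le M\alpha$ or $N(k)\ge an$. Then
$$\mathbb E[\phi(j\ell);\,\tau\ge j\ell]\le2^{-j}C^\alpha\phi(0),\qquad j=0,1,\dots \tag{10}$$
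Moreover, let $\mathcal D$ be the event that the disease dies out without $N(k)$ ever being at least $an$. Then, for all $t\ge0$,
$$\mathbb P(\mathcal D)\le(C\alpha)^\alpha\phi(0),\qquad \mathbb P(T\le t)\le\mathbb P(\mathcal D)+t\Big(\frac{C\alpha}n\Big)^\alpha. \tag{11}$$

*Proof. Step 1: Constants.* Set
$$\eta=\frac{\epsilon}{8KC_0},\quad h=h(\eta),\quad D=K^4C_04^h,\quad \ell=\Big\lceil\frac2\epsilon\big(D+KC_0h+\log(4C_0)\big)\Big\rceil.$$
Then choose $M$ large and $a\le K^{-2\ell}$ small enough that
$$\frac{2C_0}M+2K^2C_0a+2KDa+DK^{\ell+1}\sqrt a\le\frac\epsilon8,\qquad (\ell\log K+2KC_04^h)\sqrt a\le\frac\epsilon8. \tag{12}$$
Put $\Lambda=\log(1/\sqrt a)\ge\lambda\ell$ and $m=D\alpha$.

We separate the influential individuals $H=\{i:\pi_i>1/m\}$ from the rest. Note that $|H|\le m$. Define
$$Y(k)=\sum_{i\notin H}\pi_ix_i(k),\qquad \Phi(k)=\phi(k)\exp\Big(\delta mY(k)+\Lambda\sum_{i\in H}x_i(k)\Big).$$
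Then $\phi\le\Phi\le e^{(1+\Lambda)D\alpha}\phi$.

*Step 2: One-step estimates.* Fix $S\subseteq H\setminus V$. Put $v=v(\bar z^S)$ and $R_S=R(\bar z^S)$, and define
$$U(k)=v^\top x(k)+2\alpha,\qquad \psi(k)=\langle(z(k)-\bar z^S)_+\rangle.$$
We omit the argument $k$ and use the superscript $+$ for time $k+1$. Consider
$$\begin{aligned}
f_1&=(U^+/U)^{-\alpha}R_S^\alpha\exp(-KC_0\alpha\psi),\\
f_2&=\exp\big(\delta m(Y^+-Y)+\delta^3mY\big),\\
f_3&=\prod_{i\in H}\exp\big(\Lambda(x_i^+-x_i)+\lambda\ell\,|x_i^+-x_i|+\lambda x_i\big).
\end{aligned}$$
These factors account for the growth of the epidemic, the alarm raised outside $H$, and the illness within $H$. We bound their conditional means on $\{\tau>k\}$, where $M\alpha<N<an$.

For $f_1$, equations (3) and (7) give
$$v^\top p\ge v^\top A(z)x-(N+|V|)\frac{KN}n\ge(R_S-C_0\psi-2KC_0a)\,v^\top x.$$
We also have $v^\top p\ge v^\top x/K$. Since the logarithm is $K$-Lipschitz on $[1/K,\infty)$,
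$$v^\top p\ge R_S\exp(-KC_0\psi-2K^2C_0a)\,v^\top x.$$
Furthermore, $U\le(1+2C_0/M)v^\top x$. Lemma 4 now gives
$$\mathbb E[f_1\mid\mathcal F_k]\le\exp\big(\alpha(2C_0/M+2K^2C_0a)\big).$$

For $f_2$, we use $m\pi_i\le1$ outside $H$ and $p_i\le(1-\delta)x_i+Ka$. These give
$$\mathbb E[e^{\delta mY^+}\mid\mathcal F_k]\le\exp\big((e^\delta-1)\,m\,((1-\delta)Y+Ka)\big).$$
Since $e^\delta-1\le\delta+\delta^2\le2$, we obtain $\mathbb E[f_2\mid\mathcal F_k]\le e^{2Kam}$.

In $f_3$, a factor with $x_i=1$ has mean $1+\delta e^{\lambda+\lambda\ell-\Lambda}$. A factor with $x_i=0$ has mean at most $1+Kae^{\Lambda+\lambda\ell}$. Both are at most $1+K^{\ell+1}\sqrt a$. Hence $\mathbb E[f_3\mid\mathcal F_k]\le\exp(mK^{\ell+1}\sqrt a)$.

As a function of $x^+$, the factor $f_1$ is nonincreasing. The factors $f_2$ and $f_3$ are nondecreasing, since $\Lambda\ge\lambda\ell$, and they depend on disjoint coordinates. Harris' inequality and (12) therefore give $\mathbb E[f_1f_2f_3\mid\mathcal F_k]\le e^{\epsilon\alpha/8}$. Writing $Z_S=\prod_{k=0}^{\ell-1}f_1(k)f_2(k)f_3(k)$, we conclude that
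$$\mathbb E[Z_S;\,\tau\ge\ell]\le e^{\epsilon\alpha\ell/8}. \tag{13}$$

*Step 3: Pathwise estimates.* Let $S^*$ be the random set of those $i\in H$ for which $x_i(k)=1$ or $u_i(k)>\sqrt a$ at some time $0\le k<\ell$. Without a campaign, take $u=\mathbf 0$. The two interventions are never combined, so $S^*\subseteq H\setminus V$. We now work on the event $\{S^*=S\}$.

An individual who is ill at some time $k<\ell$ is either ill at all these times or changes state at least once. At most $\ell Q/\sqrt a\le\ell\sqrt a\,\alpha$ individuals receive an input larger than $\sqrt a$. Thus
$$\sum_{k<\ell}\log f_3(k)\ge\Lambda\sum_{i\in H}(x_i(\ell)-x_i(0))+\lambda\ell\big(|S|-\ell\sqrt a\,\alpha\big). \tag{14}$$

Next, fix $h\le k<\ell$. For $k-h\le s\le k$, put
$$y(s)=F_S^{s-k+h}(\mathbf 1),\qquad d(s)=\|(z(s)-y(s))_+\|_\pi.$$
Let $\tilde x(s)$ agree with $x(s)$ on $H$ and vanish elsewhere. Then $\tilde x(s)\le\mathbf 1_S$, so for $s<k$,
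$$F\big(\min\{z(s),y(s)\},\tilde x(s)\big)\le y(s+1).$$
By (4), the left side differs from $F(z(s),x(s))$ by at most $4d(s)+Y(s)$ in the norm $\|\cdot\|_\pi$.

If there is a campaign, then $\sigma=1$ and $y(s+1)=1$ on $S$, so inputs to $S$ do not contribute to $d(s+1)$. The other inputs satisfy $\sum_{i\notin S}\pi_iu_i(s)\le\sqrt a+Q/m\le2\sqrt a$. In all cases,
$$d(s+1)\le4d(s)+Y(s)+2\sqrt a,\qquad d(k-h)=0.$$
Lemma 2(i) and (1) give $\psi(k)\le\eta+2d(k)$. We solve the recursion and sum over $k$, using $\psi(k)\le1$ for $k<h$. The result is
$$\sum_{k<\ell}\psi(k)\le h+\eta\ell+4^h\Big(\sum_{k<\ell}Y(k)+2\ell\sqrt a\Big). \tag{15}$$

*Step 4: Drift over a block.* We have $(U(\ell)/U(0))^{-\alpha}\ge C_0^{-\alpha}\phi(\ell)/\phi(0)$. Also, $\delta^3m\ge KC_04^h\alpha$, so the terms $\delta^3mY(k)$ in $f_2$ absorb the contribution of $\sum_kY(k)$ from (15). Combining these facts with (14), (15), (12), and (9), we find on $\{S^*=S\}$ that
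$$\begin{aligned}
\log Z_S&\ge\log\frac{\Phi(\ell)}{\Phi(0)}+\ell\big(\lambda|S|+\alpha\log R_S\big)-\alpha\Big(\frac{\epsilon\ell}4+KC_0h+\log C_0\Big)\\
&\ge\log\frac{\Phi(\ell)}{\Phi(0)}+\alpha\Big(\frac{3\epsilon\ell}4-KC_0h-\log C_0\Big).
\end{aligned}$$
There are at most $2^{D\alpha}$ possible sets $S$. Summing (13) over them and using the choice of $\ell$ gives
$$\mathbb E[\Phi(\ell);\,\tau\ge\ell]\le\big(2^DC_0e^{KC_0h-5\epsilon\ell/8}\big)^\alpha\Phi(0)\le4^{-\alpha}\Phi(0)\le\tfrac12\Phi(0).$$
This bound is uniform over initial states and campaigns, so it also applies conditionally on $\mathcal F_{j\ell}$. Iterating it proves (10).

*Step 5: Extinction.* On $\mathcal D$, the time $\tau$ is finite and $N(\tau)\le M\alpha$. Suppose that $j\ell\le\tau<(j+1)\ell$. Then at most $M\alpha$ of those who are ill at time $j\ell$ remain ill for all of the next $\ell$ steps. Given $\mathcal F_{j\ell}$, their number is binomial with mean at least $K^{-\ell}N(j\ell)$. By Lemma 4 and Markov's inequality, the probability that this number is at most $M\alpha$ is bounded by
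$$\min\Big\{1,\Big(\frac{(M+2)K^\ell\alpha}{N(j\ell)}\Big)^\alpha\Big\}\le(C\alpha)^\alpha\phi(j\ell).$$
Summing over $j$ with (10) proves the first inequality in (11).

If $T\le t$ and $\mathcal D$ fails, there is a last time $k\le t-1$ with $N(k)\ge an$. The event $\mathcal D$ then occurs for the process restarted at time $k+1$. By the first inequality and Lemma 4, for each $k$ this has conditional probability at most
$$(C\alpha)^\alpha\,\mathbb E[\phi(k+1)\mid\mathcal F_k]\le(C\alpha)^\alpha(an/K)^{-\alpha}.$$
A union bound over $k$ completes the proof. ∎

We can now state the main theorem.

**Theorem 1.** Let $0<\epsilon\le1/K$ and $R_{\max}\ge e^\epsilon$. Under Assumption 1 and without intervention, the following bounds hold from every initial state.

(i) For all $\alpha\in[1/2,\kappa(\epsilon)]$ and $t\ge0$,
$$\mathbb P(T\le t)\le\frac C{\sqrt{N(0)}}+t\Big(\frac{C\alpha}n\Big)^\alpha. \tag{16}$$

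(ii) With $\nu=\kappa^\circ(-\epsilon)$,
$$\mathbb E\,T\le C\log n\,\Big(\frac{Cn}\nu\Big)^\nu. \tag{17}$$

If $\sigma<1$, or if $\sigma=1$ and there are no conformists, then $\nu=\kappa(-\epsilon)$.

*Proof.* (i) Condition (9) holds for $S=\emptyset$ because $R_{\max}\ge e^\epsilon$, and for all other $S$ by (8). So (11) applies. The event $\mathcal D$ does not depend on $\alpha$, and we may bound its probability using $\alpha=1/2$.

(ii) We show that, from every state, extinction occurs within $C\log n$ steps with probability at least $(Cn/\nu)^{-\nu}$. The Markov property then gives (17).

For susceptible $i$ we have $p_i\le1-1/K$, so $1-p_i\ge e^{-Kp_i}$. These $p_i$ sum to at most $KN(k)$. Therefore
$$\mathbb P(N(k+1)=0\mid\mathcal F_k)\ge\big(\delta e^{-K^2}\big)^{N(k)}. \tag{18}$$
This settles the case $\nu=n$. Otherwise, let $S$ attain the maximum that defines $\nu$. Then $1\le|S|\le\nu$, and
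$$\gamma:=-\epsilon-\log R(\underline z^S)=\lambda|S|/\nu>0.$$
We proceed in three stages and reset the clock at the start of each.

First, (10) with $\alpha=1/2$ gives $\mathbb P(\tau\ge j\ell)\le C2^{-j}\sqrt{n+1}$. With probability at least $1/2$, the process thus reaches $N\le M/2$ or $N\ge an$ within $C\log n$ steps. In the former case, (18) finishes the argument.

Second, suppose that $N(0)\ge an$. With $G=(I_n+B_{\min})/(2K)$, equation (3) gives $p(k)\ge Gx(k)$. For every $j\ge0$, Harris' inequality yields
$$\mathbb E\Big[\prod_{i\in S}[G^jx(k+1)]_i\ \Big|\ \mathcal F_k\Big]\ge\prod_{i\in S}[G^{j+1}x(k)]_i.$$
Iterating, the probability that all of $S$ is ill at time $K$ is at least
$$\prod_{i\in S}[G^Kx(0)]_i\ge\Big(\frac a{K(2K)^K}\Big)^{|S|}\ge e^{-C\nu}.$$

Third, suppose that all of $S$ is ill at time $0$. Put
$$h'=h\Big(\frac{\epsilon}{2KC_0}\Big),\qquad t'=\Big\lceil\frac{\log(n/\nu)}{\gamma+\epsilon/2}\Big\rceil\le C\log n.$$
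Condition on the event that $\omega_i(k)<1-\delta$ for all $i\in S$ and $k<h'+t'$. This keeps $S$ ill and leaves the law of the other uniform variables unchanged. The event has probability
$$e^{-\lambda|S|(h'+t')}\ge e^{-C\nu}(\nu/n)^\nu.$$

On this event, $z(k)\ge F_S^k(\mathbf 0)$ for $k\le h'+t'$. Let $v=v(\underline z^S)$. For $h'\le k<h'+t'$, Lemma 2(i) and (7) give $v^\top A(z(k))\le e^{-\gamma-\epsilon/2}v^\top$. Under the conditioned law, it follows that
$$\mathbb E\,v^\top x(k+1)\le e^{-\gamma-\epsilon/2}\,\mathbb E\,v^\top x(k)+|S|.$$
Consequently, $\mathbb E\,v^\top x(h'+t')\le\nu+|S|/(1-e^{-\epsilon/2})$. By Markov's inequality, $N(h'+t')\le C\nu$ with conditional probability at least $1/2$. By (18), the disease then dies in one step with probability at least $e^{-C\nu}$. Multiplying the probabilities of the three stages proves the claim. ∎

**Corollary 1.** Consider a sequence of models without intervention, with $n\to\infty$, $N(0)\to\infty$, and $\liminf R_{\max}>1$. Suppose that

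(a) $\kappa=o(n)$, and $\kappa=O(\kappa(\epsilon_0))$ for some fixed $\epsilon_0>0$;

(b) $\kappa\max_{i\in\mathcal C}\pi_i\to0$, where an empty maximum is zero.

Then
$$\frac{\log T}{\kappa\log(n/\kappa)}\to1\ \text{ in probability},\qquad \frac{\log\mathbb E\,T}{\kappa\log(n/\kappa)}\to1.$$
If $\kappa$ is bounded, then (a) holds automatically and the conclusion reads $T=n^{\kappa+o(1)}$.

*Proof.* The function $1/\kappa(\cdot)$ is positive, convex, and nondecreasing. For $0<\epsilon\le\epsilon_0$, this gives
$$\Big|\frac1{\kappa(\pm\epsilon)}-\frac1\kappa\Big|\le\frac\epsilon{\epsilon_0\,\kappa(\epsilon_0)}.$$
By (a), $\kappa(\pm\epsilon)=(1+O(\epsilon))\kappa$ for small $\epsilon$, uniformly in $n$.

Fix a small $\epsilon$. For large $n$ we have $\kappa(-2\epsilon)<n$, so some set $S$ attains $1/\kappa(-2\epsilon)$. Put $S'=S\setminus\mathcal C$. Since $|S|=O(\kappa)$, condition (b) gives $\pi(S\setminus S')\to0$. By Lemmas 2(iii) and 3(ii), for large $n$,
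$$\log R(\underline z^{S'})\le\log R(\bar z^S)+\epsilon<-\epsilon.$$
Thus $S'\ne\emptyset$ and $\kappa\le\kappa^\circ(-\epsilon)\le\kappa(-2\epsilon)$.

Apply (16) with $\alpha=\kappa(\epsilon)$ and $t=(n/(C\alpha))^{(1-\epsilon)\alpha}$, and apply (17) with Markov's inequality. The factor $\log n$ in (17) is negligible, because $\kappa\log(n/\kappa)\ge\log n$ for $1\le\kappa\le n/e$. Letting $n\to\infty$ and then $\epsilon\to0$ proves both limits. The last assertion follows from $\kappa(1/K)\ge1/2$. ∎

**Remark 1.** The three regimes of [6] have distinct meanings even without intervention. If $R_{\max}\le e^{-\epsilon}$, then (7) with $y=\mathbf 0$ gives $\mathbb E\,T=O(\log n)$. If $R_{\min}\ge e^\epsilon$, then $\kappa(\epsilon)=n$, and a large outbreak lasts for a time $e^{\Theta(n)}$. Between these two cases, the social network can decide the scale of the lifetime.

### D. When the Mean-Field Threshold Predicts Persistence

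Following [14], we say that a sequence of social networks has a *prominent family* if there are sets $S_n$ with $|S_n|=o(n)$ and $\limsup\langle W\mathbf 1_{S_n}\rangle>0$. In words, a vanishing share of the population receives a nonvanishing share of all attention. The next result allows conformists and any $\sigma\in[0,1]$.

**Theorem 2.** Fix a sequence of social networks and learning rates that satisfies Assumption 1(i).

(i) Suppose that it has no prominent family. Then, for every sequence of epidemics satisfying Assumption 1(ii) with $\liminf R_{\max}>1$ and $N(0)\to\infty$, there is $c>0$, depending on the sequences, such that $\mathbb P(T>e^{cn})\to1$.

(ii) Suppose that it has a prominent family. Then there is a homogeneously mixing epidemic, with a constant $R_{\max}>1$, for which $\liminf\frac1n\log\mathbb E\,T=0$ from every sequence of initial states.

*Proof.* (i) Choose $\epsilon\in(0,1/K]$ such that $R_{\max}\ge e^{2\epsilon}$ for large $n$. By (16), it suffices to show that $\liminf\kappa(\epsilon)/n>0$. If this fails, then along a subsequence there are sets $S_n$ with $|S_n|\le2\kappa(\epsilon)=o(n)$ and $\log R(\bar z^{S_n})<\epsilon$.

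Let $y\in[0,1]^n$ and $r=\sqrt{\langle y\rangle}$. The set $E=\{i:y_i>r\}$ has at most $rn$ elements, and $y\le r\mathbf 1+\mathbf 1_E$. Since there is no prominent family, $\langle y\rangle\to0$ therefore implies $\langle Wy\rangle\to0$. By induction, $\langle W^t\mathbf 1_{S_n}\rangle\to0$ for each fixed $t$. Dominated convergence gives $\pi(S_n)\to0$. Lemma 3(ii) with $S'=\emptyset$ now gives $\log R_{\max}<2\epsilon$ for large $n$ in the subsequence, a contradiction.

(ii) We have $F_S(\mathbf 0)\ge\mathbf 1_S/K$, and one more update gives $\underline z^S\ge K^{-2}W\mathbf 1_S$. Along a subsequence, the prominent family thus satisfies $\langle\underline z^{S_n}\rangle\ge w$ for some $w>0$.

Take $\delta=1/2$, $B=\frac bn\mathbf 1\mathbf 1^\top$, and $B_{\min}=B/2$. Then $R(z)=\frac12+b(1-\langle z\rangle/2)$. Choose $b\in(1/2,3/4)$ with $b(1-w/2)<1/2$. Assumption 1 holds with $\max\{K,4\}$ in place of $K$, and $R_{\max}>1$. For small $\epsilon$, we have $\kappa^\circ(-\epsilon)=O(|S_n|)=o(n)$ along the subsequence. The claim follows from (17). ∎

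### E. Discussion on Practical Epidemic Responses

We now return to the budget question raised in [6].

**Theorem 3.** Let $0<\epsilon\le1/K$ and $R_{\max}\ge e^\epsilon$, and let Assumption 1 hold.

(i) Let $\sigma=1$ and $\alpha\in[1/2,\kappa(\epsilon)]$. Every campaign with budget $Q\le c\alpha$ satisfies
$$\mathbb P(T\le t)\le\Big(\frac{C\alpha}{N(0)}\Big)^\alpha+t\Big(\frac{C\alpha}n\Big)^\alpha,\qquad t\ge0.$$

(ii) Let $\sigma=1$ and $R_{\min}\le e^{-\epsilon}$. Some constant campaign with budget $\kappa(-\epsilon)$ gives $\mathbb E\,T\le C\log n$ from every initial state.

(iii) Let $\sigma\in[0,1]$, and immunize a set $V$ with $|V|\le cn$. Then (16) holds whenever $1/2\le\alpha\le c/\max_{i\notin V}\pi_i$.

*Proof.* Part (i) follows directly from (11).

(ii) If $\kappa(-\epsilon)<n$, let $S$ attain the maximum in (8). Otherwise let $S=[n]$. In both cases, $|S|\le\kappa(-\epsilon)$ and $R(\bar z^S)\le e^{-\epsilon}$. Apply the input $u=\mathbf 1_S$. For $k\ge1$, we have $z(k)=1$ on $S$ and $z(k+1)\ge F_S(z(k))$. Lemma 2(ii) gives
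$$z(k)\ge\bar z^S-(1-1/K)^{k-1}\mathbf 1.$$
With $v=v(\bar z^S)$, inequality (7) then gives $v^\top A(z(k))\le e^{-\epsilon/2}v^\top$ for $k\ge C$. Hence $\mathbb P(T>k)\le\mathbb E\,N(k)\le Cne^{-\epsilon k/2}$, which proves the claim.

(iii) We apply Proposition 1 with margin $\epsilon/2$. If $\pi(S)\le c_{\epsilon/2}$, then Lemma 3(ii) gives $\log R(\bar z^S)\ge\epsilon/2$, so (9) holds for $S$. Every other $S\subseteq[n]\setminus V$ satisfies
$$|S|\ge\frac{c_{\epsilon/2}}{\max_{i\notin V}\pi_i}\ge2\alpha,$$
provided that $c$ is small. For these sets, (9) holds because $\epsilon/2-\log R(\bar z^S)\le2\lambda$. We conclude as in Theorem 1(i). ∎

Suppose that $\sigma=1$, that the hypotheses of Corollary 1 hold, and that a fixed fraction of the population is initially ill. Parts (i) and (ii) show that the budget $Q^*$ needed for eradication in logarithmic time is of order $\kappa$. Observing every individual and reallocating the budget at every step saves at most a constant factor. The lifetime without intervention then satisfies
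$$\log T=\Theta\big(Q^*\log(n/Q^*)\big).$$

If $V$ consists of the $m$ most influential individuals, then $\max_{i\notin V}\pi_i\le1/m$. For $m\to\infty$, $m=o(n)$, and $N(0)\to\infty$, part (iii) gives $\log T\ge cm\log(n/m)$ with probability tending to one, on every social network satisfying Assumption 1(i). Immunizing these individuals removes the warnings that their illness would have produced. This statement concerns the extinction time only and does not evaluate the overall benefit of vaccination.

## IV. Examples

The following examples are solved analytically. Take $\sigma=1$, $\theta_i=1/3$, and $\delta=1/2$, with
$$B=\frac{0.55}n\mathbf 1\mathbf 1^\top,\qquad B_{\min}=\frac{0.05}n\mathbf 1\mathbf 1^\top,\qquad W=\tfrac12(I_n+\mathbf 1q^\top).$$
The probability vector $q$ describes how public attention is shared. Assumption 1 holds with $K=20$, and there are no conformists.

For every $q$, we have $R_{\max}=1.05$ and $R_{\min}=0.55$. Moreover, the deterministic model of [6], started from uniform initial data, has the same trajectory for every $q$.

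By (5) and Lemma 2(ii), $\bar z^S$ equals $1$ on $S$ and $y(q(S))$ elsewhere, where $y(r)\in[0,1)$ solves $y=r(1-y)^2$. Thus
$$-\log R(\bar z^S)=\gamma(q(S))+O(|S|/n),\qquad \gamma(r)=-\log\big(1.05-y(r)/2\big).$$
The function $\gamma$ is increasing and vanishes at $r=10/81$. The statements below hold in probability whenever $N(0)\to\infty$.

1. *Equal attention.* If $q=\mathbf 1/n$, there is no prominent family. Theorems 1 and 2 give $T=e^{\Theta(n)}$.

2. *One public figure.* If $q_1=1$, the optimal set is $\{1\}$ for large $n$, and $y(1)=(3-\sqrt5)/2$. Corollary 1 gives
$$T=n^{\kappa_*+o(1)},\qquad \kappa_*=\frac{\log2}{\gamma(1)}\approx4.56.$$
Every other individual has $\pi_i=2/(3n)$. By Theorem 3(iii), immunizing individual $1$ raises the lifetime to at least $e^{cn}$.

3. *A small elite.* Let $q$ be uniform on $m$ individuals, with $m\to\infty$ and $m=o(n)$. Sets of size $o(m)$ have $R(\bar z^S)\to1.05$, so $\kappa(\epsilon_0)$ is of order $m$ for small $\epsilon_0$. Corollary 1 gives
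$$\log T\sim\Big(\min_{10/81<r\le1}\frac{r\log2}{\gamma(r)}\Big)\,m\log\frac nm.$$

4. *Zipf's law.* Let $q_j$ be proportional to $1/j$. The largest value of $q(S)$ among sets of size $s$ is $(\log s+O(1))/\log n$. For small $\epsilon$, it follows that $\kappa(\pm\epsilon)=n^{r_\pm+o(1)}$, where $\gamma(r_\pm)=\mp\epsilon$. Condition (a) of Corollary 1 fails here, but Theorem 1 still applies. Letting $\epsilon\to0$ gives
$$T=\exp\big(n^{10/81+o(1)}\big).$$

## V. Conclusion

For a stochastic SIS epidemic with dense contacts and opinion-dependent transmission, we have related the extinction time to a static optimization problem on the social network. Under the conditions of Corollary 1, its value gives $\log T$ with the exact leading constant. For the fully polar rule, it also gives the order of the budget needed to end a macroscopic outbreak quickly. Within this class of models, the mean-field threshold always predicts exponential persistence precisely when there is no prominent family.

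Three cases remain open. With $\sigma=1$ and influential conformists, the fixed points $\underline z^S$ and $\bar z^S$ may differ, and the bounds of Theorem 1 need not match. Opinion-dependent recovery is not covered, because a patient's own alarm would then change the infectious period. Sparse contact networks are also not covered, because our estimates use only the population average of the excess alarm.
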